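# Optimal Mean-Cost Repair for Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair machine rewrites the traces of a system, online and at a cost, so that they satisfy an ω-regular specification. For finite-state systems, a finite optimal long-run average cost is a computable rational number. This paper studies recursive programs, modeled as pushdown Kripke structures, together with *plain* repair machines, which erase no letter and have no acceptance condition of their own.

For every nonempty persistence (deterministic co-Büchi) specification, and in particular for every nonempty ω-regular safety specification, we show that the finite optimal costs are exactly the non-negative reals that are limits superior of computable sequences of rationals. For every other nonempty ω-regular specification they also include all non-negative limits inferior of such sequences. Persistence is therefore the exact boundary of the characterization. Even for a fixed four-state machine with costs 0 and 1, an oracle for the halting problem does not suffice to approximate the optimal cost within any fixed additive error below 1/2. We also obtain the exact set of values of pushdown mean-payoff games.

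## 1 Introduction

When a system violates its specification, one may leave the system unchanged and rewrite its output. Dave, Krishna, Murali, and Trivedi [7] formalized this idea with *repair machines*, weighted transducers that list the permitted rewritings and their costs. Their central quantity is the *optimal threshold*, the infimum of the budgets within which every trace can be repaired. For finite Kripke structures and average cost, computing it amounts to solving a finite mean-payoff parity game, whose finite values are rational [3]. Programs, however, have procedures, and their standard abstractions are pushdown systems. *This paper asks which real numbers are optimal thresholds of recursive programs.*

**Example 1.** A printer controller calls the following procedure in an endless loop.

> Print: emit □; optionally call Print; emit △; emit △.

An observer must see only squares, and disguising a triangle costs 1. Every prefix of a trace has at most twice as many triangles as squares, with equality on each return to the main loop. The optimal threshold is therefore 2/3. The same number is obtained by cutting off the recursion at any depth.

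The example suggests that one could solve ever deeper finite unfoldings and converge to the optimal threshold. Our results show that there is a single program for which no computable sequence of estimates converges to it.

**Contributions.** Call a real number $\Pi_2$ if it is the limit superior of a computable sequence of rationals, and $\Sigma_2$ if it is the limit inferior of one. We consider the mean cost semantics and plain repair machines.

- **Persistence specifications.** For every nonempty persistence specification, the finite optimal thresholds are exactly the non-negative $\Pi_2$ reals (Theorem 1).
- **All other specifications.** Every other nonempty ω-regular specification admits these thresholds and all non-negative $\Sigma_2$ reals as well (Theorem 1). We do not determine the full set in this case.
- **Pushdown games.** The values of pushdown mean-payoff games with costs in $\mathbb N$ are exactly the non-negative $\Pi_2$ reals (Corollary 1).
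- **Degree of unsolvability.** With costs 0 and 1, distinguishing threshold $1-\delta$ from threshold $\delta$ is $\Pi^0_2$-hard for every rational $0<\delta<1/2$. For nonempty persistence specifications, deciding whether the threshold is at most a given rational is $\Pi^0_3$-complete (Corollary 2).

Prescribing a threshold meets three obstacles. First, a small change of the budget hides small errors in a simulated computation. We therefore encode counters by towers of exponentials, which can be checked by comparisons that are accurate only up to a constant factor. Second, a detected error must change the cost by a constant fraction of the elapsed time. We achieve this by bets placed on the stack. Third, a limit superior depends on infinitely many computations, so a player must not profit from presenting the same one forever. We allow the opponent to cancel a presented computation by paying for it.

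**Related Work.** Griesmayer, Bloem, and Cook [11] repair Boolean programs through games with qualitative objectives, and Samanta, Olivo, and Emerson [15] attach costs to changes of the program text. Benedikt, Puppis, and Riveros [2] study the per-character edit cost between regular languages and obtain rational values. Our model is that of [7], with a pushdown system in place of the finite Kripke structure.

The closest published results are due to Chatterjee and Velner [4]. They solve one-player mean-payoff pushdown games in polynomial time and prove the two-player threshold problem undecidable. Abdulla et al. [1] prove undecidability for pushdown energy games. Neither paper identifies the possible values. The reduction in [4] starts from weighted finite automata, whose worst-case cost per letter can be approximated [5, 8]. The form of our main theorem follows Hochman and Meyerovitch [12], who characterized the entropies of multidimensional shifts of finite type by a computability condition.

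Several ingredients are borrowed. Repeating a witness to stage a race between two rare events is due to Freivalds [10] and to Condon and Lipton [6]. Undecidability that does not depend on the exact probabilities appears in Fijalkow et al. [9]. Replacing probabilities by bets is the basic idea of game-theoretic probability [17]. Our upper bound uses summaries in the style of Walukiewicz [18] and Serre [16], and our passage from games to repair uses a standard forcing argument, as in [1].

## 2 Preliminaries

**Pushdown Systems.** A *pushdown system* has a finite set $Z$ of control states, a finite stack alphabet $\Theta$, and finitely many rules $(z,\theta)\to(z',s')$ with $s'\in\Theta^*$. Such a rule moves the configuration $(z,\theta s)$ to $(z',s's)$. Every pair $(z,\theta)$ has a rule. The initial configuration is $(z_0,\bot)$, and the bottom symbol $\bot$ is never removed. A *recursive program* $K$ is a pushdown system whose control states are labeled by letters of an alphabet $\Sigma$. Its traces are the label sequences of its infinite paths.

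**Cost Semantics.** As in [7], we use $\mathsf{Mean}(c_1c_2\ldots)=\limsup_n \frac1n\sum_{i\le n}c_i$.

**Pushdown Games.** A *pushdown Büchi game* $\mathcal G$ is a pushdown system whose control states are divided between players Min and Max. Each rule has a cost in $\mathbb N$, and some rules are *accepting*. The payoff of a play is the $\mathsf{Mean}$ of its costs if it has infinitely many accepting moves, and $\infty$ otherwise. Strategies may depend on the whole history. The value $\mathrm{val}(\mathcal G)$ is the infimum, over strategies of Min, of the supremum of the payoffs of the consistent plays. If all rules are accepting, $\mathcal G$ is a *pushdown mean-payoff game*.

**Persistence Properties.** An ω-regular language is a *persistence property* if a deterministic co-Büchi automaton recognizes it. Such an automaton accepts when its rejecting states are visited finitely often. All ω-regular safety and reachability properties are of this kind.

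A *loop* of an automaton is the set of states on a reachable, nonempty closed path. Landweber's theorem [13], applied to the complement, says that a deterministic Muller automaton recognizes a persistence property if and only if no accepting loop contains a rejecting loop.

**Arithmetical Reals.** We write $\Sigma^0_n$ and $\Pi^0_n$ for the levels of the arithmetical hierarchy of sets. The $\Pi_2$ and $\Sigma_2$ reals were defined in the introduction. Neither class contains the other [19], and both are closed under increasing affine maps with rational coefficients. A real $x$ is $\Pi_2$ if and only if $1-x$ is $\Sigma_2$.

## 3 Problem Definition

**Definition 1.** A *repair machine* (RM) $T$ has a finite set $Q$ of states, an initial state, a set of final states, and finitely many transitions $(q,a,q',w,c)\in Q\times\Sigma\times Q\times\Gamma^*\times\mathbb N$. Such a transition rewrites $a$ to $w$ at cost $c$. The machine is *plain* if all its states are final and no transition has empty output.

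Both restrictions remove a Büchi condition from the machine. The second does so because a repaired trace must be infinite.

Repair is a game. Max builds a path of $K$ one configuration at a time. Min sees each configuration and answers with a transition of $T$ on its label, thereby building a run of $T$. She pays for the transitions that she chooses, as in the product game of [7].

**Definition 2 (Optimal Threshold).** Let $K$ be a recursive program, $T$ a plain RM, and $L\subseteq\Gamma^\omega$ an ω-regular language. The *optimal threshold* $\tau^*(K,T,L)$ is the infimum of all $\tau$ for which some strategy of Min produces, on every path, an infinite run with output in $L$ and $\mathsf{Mean}$ cost at most $\tau$. We write $\mathbb V(L)$ for the set of finite numbers $\tau^*(K,T,L)$ over all such $K$ and $T$.

**Theorem 1.** *Let $L$ be a nonempty ω-regular language.*

1. *If $L$ is a persistence property, then $\mathbb V(L)$ is exactly the set of non-negative $\Pi_2$ reals.*
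2. *Otherwise, $\mathbb V(L)$ contains all non-negative $\Pi_2$ reals and all non-negative $\Sigma_2$ reals. In particular, it contains a number that is not $\Pi_2$.*

Section 4 constructs games with prescribed values. Section 5 turns them into repair problems and proves the upper bound.

## 4 Games with Prescribed Values

We name the players *Prover* (he) and *Skeptic* (she), and decide later which of them is Min. Every move is a *gain* or a *loss* for Prover. For a parameter $t>0$, the *profit* of a finite play is

$$\#\text{gains}-t\cdot\#\text{losses}.$$

The parameter represents a candidate budget. It occurs only in the analysis, and the games do not depend on it.

Fix an integer $D\ge2$ and let $t$ range over $I=[1/D,D]$. Put

$$p=\frac{2D-t}{2D+t},\qquad q=1-p=\frac{2t}{2D+t},\qquad \gamma(t)=\frac{\log q}{\log p}.$$

Then $p\ge 1/3$, $q\le 2/3$, and $p^{\gamma(t)}=q$. The function $\gamma$ is positive, computable, continuous, and strictly decreasing on $I$. Finally, put

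$$S=4D^3,\qquad \eta=\frac1{DS},$$

and fix an integer $m\ge 1$ such that $p^m\le\eta$ for all $t\in I$.

### 4.1 Encoding a Sequence by Approximate Tests

A *meter* is a deterministic finite automaton whose transitions print words over $\{\mathsf a,\mathsf b\}$.

**Definition 3.** A *test system* consists of a nonempty regular language of nonempty words, called *witnesses*, and a finite set of meters for each letter. To obtain a *test* $(f,g)$ of a witness $u$, choose a position $i$ and a meter of the letter $u_i$. Run the meter on $u_iu_{i-1}\cdots u_1$, and let $f$ and $g$ be the numbers of $\mathsf a$'s and $\mathsf b$'s printed. The witness

- *passes at $t$* if all its tests satisfy $f+m\le\gamma(t)g$;
- *fails at $t$* if one of its tests satisfies $f\ge\gamma(t)g+m$.

A witness may do neither. The two inequalities imply $q^g\le\eta p^f$ and $p^f\le\eta q^g$, respectively.

Since $t$ is unknown, a test compares two lengths only up to a constant factor. This suffices to check an arbitrary computation.

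**Lemma 1.** *Given an algorithm for a sequence of rationals $t_i\in I$ with $t^*=\limsup_i t_i$, one can construct a test system such that, for every $t\in I$:*

1. *if $t<t^*$, then infinitely many witnesses pass at $t$;*
2. *if $t>t^*$, then all but finitely many witnesses fail at $t$.*

*Proof (Sketch).* A number $h$ is represented by a length that is roughly a tower of $h$ exponentials. Errors by constant factors never accumulate enough to confuse towers of different heights. The simulated machine computes an integer close to $i\gamma(t_i)$, and one further test compares it with $i\gamma(t)$. The full proof is in Appendix A.1. ∎

### 4.2 Replacing Coins by Bets

A *bet* is played on top of the stack. Prover pushes any number $k\ge 0$ of chips, by one loss each. Skeptic then announces *heads* or *tails*. After heads, each chip is popped by one loss. After tails, each chip is popped by a sequence of $2D$ gains.

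There are three further losses for bookkeeping: one to stop pushing, one for the announcement, and one on finding that no chip is left. Apart from these, the profit is $-2tk$ for heads and $(2D-t)k$ for tails. The bet behaves like a coin that shows heads with probability $p$.

**Lemma 2.** *Attach real rewards $h$ to heads and $l$ to tails.*

1. *For every $k$, Skeptic has an announcement for which profit plus reward is at most $ph+ql$, even without the bookkeeping losses.*
2. *If $h\ge l$, Prover has a $k$ for which profit plus reward is at least $ph+ql-4D$ after either announcement.*

*Proof.* The first claim follows from $p(-2tk)+q(2D-t)k=0$. For the second, take $k=\lfloor (h-l)/(2D+t)\rfloor$. Heads yields at least $h-q(h-l)-3t$, and tails yields at least $l+p(h-l)-(2D-t)-3t$. Both are at least $ph+ql-4D$. ∎

### 4.3 The Core Game

Fix a test system. Let $\beta\ge1$ be an integer that bounds the length of every word printed by a meter transition. The *core* is played above the current stack content, and restores that content if it ends. Every move not declared to be a gain is a loss. There are four phases.

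1. **Stake.** Prover pushes any number $X$ of stake symbols, by one loss each.
2. **Filing.** Prover pushes any number of witnesses, letter by letter. We call them *copies*, although they need not be equal. The finite control enforces membership in the witness language. Skeptic may *sponsor* each letter, but once she declines, she cannot sponsor again in that copy. A sponsored letter is followed by $E+1$ gains, where $E$ is defined below. A copy is *void* if all its letters were sponsored. A separator pushed after the copy records this.
3. **Trial.** The copies are popped and a verdict is reached, as described next.
4. **Settlement.** After the verdict *accept*, each stake symbol is popped by $S$ gains. After *reject*, each is popped by one loss.

Skeptic chooses between two forms of trial. In both, every coin toss is carried out as a bet.

- **Audit.** For each copy $u$, void or not, $3\beta|u|$ coins are tossed while it is popped. The verdict is reject if all the coins of some copy show tails, and accept otherwise.
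- **Race.** The copies are popped in turn, and void copies are ignored. In any other copy, Skeptic may start one test at a position of her choice. One coin is tossed for every symbol that the meter prints. At the bottom of the copy, the first applicable rule is used:
  - if she started no test, accept;
  - if all $\mathsf b$-coins showed tails, reject;
  - if all $\mathsf a$-coins showed heads, accept;
  - otherwise, go on to the next copy.

  If the copies run out, the verdict is reject. After a verdict, the remaining copies are discarded.

The control has to store only automaton states, a few flags, and bounded counters, so the core is a pushdown arena. Choices among more than two options are made by a bounded series of binary choices.

It remains to define $E$. A loss is *routine* if it lies outside the bets and neither pushes nor pops a stake symbol. The *overhead* of an initial part of the core is $D$ times its number of routine losses, plus $4D$ times the number of bets begun. Each filed letter causes boundedly many routine losses and bets, regardless of the payment for sponsored letters. We can thus compute an integer $E\ge1$ such that, at all times,

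$$\text{overhead}\le E\cdot\max(1,\text{number of letters filed so far}).\tag{1}$$

**Lemma 3.** *Let $t\in I$.*

1. *If all but finitely many witnesses fail at $t$, there is an integer $B\ge 0$ such that Skeptic can keep the profit at most $B$ throughout the core.*
2. *If infinitely many witnesses pass at $t$, then for arbitrarily large integers $X$, Prover can end the core with profit at least $(S-3D)X$, while never letting the profit fall below $-3DX$.*

*Proof (Sketch).* In the first case, Skeptic voids the few witnesses that do not fail. Either she then wins the race, or she collects enough short copies, at bounded expense, to win the audit. In the second case, Prover repeats a long passing witness. Voiding its copies pays him enough long before an audit becomes dangerous. The full proof is in Appendix A.2. ∎

### 4.4 Repeating the Core

We build two games, each an endless repetition of rounds. A round has a bounded number of additional losses for changing phases.

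In $\mathcal G_1$, Prover is Max, gains cost 1, losses cost 0, and all moves are accepting. A round proceeds as follows.

1. Skeptic pushes any number $Y$ of *delay* symbols, by one gain each.
2. The core is played.
3. Each delay symbol is popped by $2D$ losses.

The delay lets Skeptic cancel any bounded profit from the core.

In $\mathcal G_2$, Prover is Min, gains cost 0, and losses cost 1. Prover must now avoid large temporary deficits, so the round also offers him a loan. Just before the core, he pushes any number of *loan* symbols, by one gain each. Just after the core, each of them is popped by $D$ losses. The accepting moves are the pushes of delay symbols and the last move of each round.

**Theorem 2.** *Given a rational $0<\delta<1/2$ and an algorithm for a sequence of rationals $r_i\in[\delta,1-\delta]$, one can construct a pushdown mean-payoff game $\mathcal G_1$ and a pushdown Büchi game $\mathcal G_2$ with*

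$$\mathrm{val}(\mathcal G_1)=\limsup_i r_i,\qquad \mathrm{val}(\mathcal G_2)=1-\limsup_i r_i.$$

*Both games have costs in $\{0,1\}$ and at most two moves from each configuration.*

The proof is in Appendix A.3.

## 5 Optimal Thresholds for Recursive Programs

### 5.1 From Games to Repair

In a repair problem, Min cannot steer the program. She can, however, prepare for one of its two branches, so that taking this branch makes all further repair free. Max then has no reason to take it.

**Lemma 4.** *For every nonempty ω-regular $L$ there is a plain RM $T_L$, with four states and costs in $\{0,1\}$, that has the following property. Let $\mathcal G$ be a pushdown Büchi game with costs in $\{0,1\}$ and at most two moves from each configuration. If all rules of $\mathcal G$ are accepting, or if $L$ is not a persistence property, then one can construct a recursive program $K$ with $\tau^*(K,T_L,L)=\mathrm{val}(\mathcal G)$.*

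The proof is in Appendix B.1.

### 5.2 Optimal Thresholds for Persistence Properties

The definition of $\tau^*$ quantifies over strategies, which are infinite objects. For persistence properties, two quantifiers over numbers suffice.

**Theorem 3.** *For a recursive program $K$, a plain RM $T$, a language $L$ given by a deterministic co-Büchi automaton, and a rational $\tau$, the relation $\tau^*(K,T,L)<\tau$ is $\Sigma^0_2$. If $\tau^*(K,T,L)$ is finite, it is a $\Pi_2$ real. The same statements hold for the values of pushdown mean-payoff games.*

*Proof (Sketch).* After subtracting the budget from the costs, Min has to keep the partial sums bounded above. For a fixed bound this is a safety game, and winning it is a $\Pi^0_1$ condition. The winning region is reached by finitely many such steps in a finite lattice of procedure summaries. The full proof is in Appendix B.2. ∎

### 5.3 The Characterization

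*Proof of Theorem 1.* Let $x\in(0,1)$ be a $\Pi_2$ real. Choose a rational $\delta>0$ with $\delta<x<1-\delta$, and truncate a defining sequence of $x$ to $[\delta,1-\delta]$. This preserves its limit superior. Theorem 2 and Lemma 4 give $x\in\mathbb V(L)$, and also $1-x\in\mathbb V(L)$ if $L$ is not a persistence property.

Multiplying all costs of the RM by a natural number multiplies a finite threshold by that number. This yields all remaining non-negative $\Pi_2$ and $\Sigma_2$ reals in the respective cases. Theorem 3 gives the converse inclusion for persistence properties. ∎

The same argument without Lemma 4 gives the following.

**Corollary 1.** *The values of pushdown mean-payoff games with costs in $\mathbb N$ are exactly the non-negative $\Pi_2$ reals.*

**Corollary 2.** *Fix a nonempty ω-regular $L$, and write $\tau^*(K)=\tau^*(K,T_L,L)$.*

1. *For some recursive program $K$, the number $\tau^*(K)\in(0,1)$ is not the limit of any computable sequence of rationals.*
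2. *For each rational $0<\delta<1/2$, it is $\Pi^0_2$-hard to distinguish $\tau^*(K)=1-\delta$ from $\tau^*(K)=\delta$. Hence no algorithm with an oracle for the halting problem approximates $\tau^*(K)$ within a fixed additive error below $1/2$.*
3. *If $L$ is a persistence property, then deciding $\tau^*(K)\le\tau$, given $K$ and a rational $\tau$, is $\Pi^0_3$-complete.*

*Proof.* For the first claim, realize a real in $(0,1)$ that is $\Pi_2$ and not $\Sigma_2$.

For the second, recall that infinity of a computably enumerable set is $\Pi^0_2$-complete. Let $r_i=1-\delta$ if the enumeration produces a new element at step $i$, and let $r_i=\delta$ otherwise.

For the third, $\tau^*\le\tau$ means that $\tau^*<\tau'$ for all rationals $\tau'>\tau$, which is $\Pi^0_3$ by Theorem 3. It is $\Pi^0_3$-complete whether all sets of a uniformly enumerable family $C_0,C_1,\ldots$ are finite. Enumerate the family. Print $\frac12+2^{-k-2}$ whenever $C_k$ gets a new element, and print $\frac12$ at all other steps. The limit superior is at most $\frac12$ if and only if every $C_k$ is finite. ∎

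## 6 Conclusion

This paper determined the optimal mean-cost thresholds of recursive programs for plain repair machines and persistence specifications. It also showed that every other nonempty ω-regular specification admits strictly more thresholds. The exact set in the latter case remains open. Our repair machines make choices whose consequences last forever. It would be useful to know whether thresholds can be approximated when every choice of the repair can be undone at bounded cost.

## A Proofs from Section 4

### A.1 Proof of Lemma 1

**Constants.** Compute rationals $\gamma_-,\gamma_+$ with $0<\gamma_-\le\gamma(t)\le\gamma_+$ on $I$. Choose integers $c\ge(m+1)/\gamma_-$ and $\kappa\ge c\gamma_++m$. For positive integers $y,y'$ and all $t\in I$,

$$y\le y'\ \Rightarrow\ y+m\le\gamma(t)\,cy',\qquad\quad y>\kappa y'\ \Rightarrow\ y\ge\gamma(t)\,cy'+m.\tag{2}$$

To *demand* $y\le y'$ will mean to provide the test $(y,cy')$. Put $C=4\kappa^3$, and choose an integer $x_0\ge C$ with $2^{x_0/\kappa}\ge Cx_0$.

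**The machine.** Compute natural numbers $f_i$ with $|f_i-i\gamma(t_i)|\le1$. Since counter machines simulate Turing machines [14], we can construct a deterministic counter machine that starts with all counters zero and prints

$$\mathsf a^{f_1}\mathsf b^{1}\#\ \mathsf a^{f_2}\mathsf b^{2}\#\ \mathsf a^{f_3}\mathsf b^{3}\#\cdots.$$

Each transition prints one symbol, increments a counter, decrements a positive counter, or checks that a counter is zero. To each counter $j$ we associate two *registers* $j^+$ and $j^-$, which count its increments and its decrements.

**Witnesses.** A *block of length* $y\ge1$ is the word $1^y$ followed by a closing letter. A *group* is a nonempty sequence of blocks followed by a closing letter. The *size* of a group is the length of its last block. The closing letter of a block says whether the block is the first of its group. The closing letter of a group names a register and says whether the group is *initial*. A witness has three parts.

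1. It starts with one initial group for each register, consisting of a single block of length $x_0$.
2. It continues with the transitions of a path in the control graph of the machine. The path begins in the initial state and ends by printing $\#$. Each increment or decrement of $j$ is immediately preceded by a non-initial group for $j^+$ or $j^-$, respectively. The first block of such a group has length $2\kappa$.
3. It ends with a special end letter.

These words form a nonempty regular language. The *height* of a group is the number of earlier groups for the same register.

**Tests.** We make the following demands.

- **(T1)** For consecutive blocks of a group, with lengths $y,y'$, we demand $2\kappa y\le y'$ and $y'\le2\kappa y$.
- **(T2)** For a non-initial group with $n$ blocks, where the previous group for the same register has size $x$, we demand $n\le x$ and $x\le n$.
- **(T3)** At a transition on counter $j$, let $x^+,x^-$ be the sizes of the latest groups for $j^+,j^-$. At a decrement we demand $x^-\le x^+$. At a zero check we demand $x^+\le x^-$.

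The meters for these demands start at the closing letter of the later block, at the closing letter of the group, and at the transition, respectively. From there, a finite automaton moving left finds the relevant blocks and prints a fixed number of symbols for each letter or block that it counts.

One *final test* starts at the end letter. It counts the transitions that print $\mathsf a$ and $\mathsf b$ after the last but one $\#$, or from the beginning if there is only one $\#$.

**The case $t<t^*$.** For each $i$, take the true run up to the $i$-th $\#$. Give a group of height $h+1$ the block lengths $2\kappa,(2\kappa)^2,\ldots,(2\kappa)^{x_h}$, so that its size is $x_{h+1}=(2\kappa)^{x_h}$. Then (T1) and (T2) hold with equality. The demands (T3) hold because $x_h$ increases with $h$. By (2), all these tests satisfy the passing inequality.

The final test is $(f_i,i)$. Choose $t'$ with $t<t'<t^*$. Infinitely many $i$ have $t_i>t'$, and all large ones among them satisfy

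$$f_i+m\le i\gamma(t')+1+m\le i\gamma(t).$$

So infinitely many witnesses pass.

**The case $t>t^*$.** Let $u$ be a witness that does not fail. By (2), every demand $y\le y'$ holds in the weak form $y\le\kappa y'$.

By (T1), the ratio of consecutive block lengths in a group lies in $[2,2\kappa^2]$. A non-initial group with $n$ blocks therefore has size between $2^n$ and $(2\kappa^2)^n\le2^{2\kappa n}$. By (T2) and induction, a group of height $h$ has size in $[\lambda_h,\mu_h]$, where

$$\lambda_0=\mu_0=x_0,\qquad\lambda_{h+1}=2^{\lambda_h/\kappa},\qquad\mu_{h+1}=2^{2\kappa^2\mu_h}.$$

The numbers $\mu_h$ increase and are at least $C$. We claim that $\lambda_{h+1}\ge C\mu_h$. This holds for $h=0$ by the choice of $x_0$. If it holds for $h$, then

$$\lambda_{h+2}\ge2^{4\kappa^2\mu_h}=\mu_{h+1}^2\ge C\mu_{h+1}.$$

Consequently, a group is more than $\kappa$ times as large as any group of smaller height.

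The weak form of (T3) now gives exact information. After each decrement of a counter, the number of its decrements is at most the number of its increments. At each zero check, the reverse inequality holds as well. By induction along the path, every transition is enabled. So $u$ describes the true run up to the $i$-th $\#$, for some $i$.

For each $i$ there are only finitely many such $u$. Indeed, a group of height $h+1$ has at most $\kappa\mu_h$ blocks, each of length at most $\mu_{h+1}$.

Finally, choose $t'$ with $t^*<t'<t$. For all large $i$ we have $t_i<t'$, and hence

$$f_i\ge i\gamma(t')-1\ge i\gamma(t)+m.$$

For these $i$, the final test would make $u$ fail. Thus only finitely many witnesses do not fail. ∎

### A.2 Proof of Lemma 3

Consider the *ideal trial*, in which the bets are replaced by independent coins that show heads with probability $p$. Skeptic still makes all other choices, and sees earlier tosses. For each position of this finite process, let its *value* be the least probability of acceptance that she can achieve from there. Let $\Phi$ be $SX$ times that value.

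We have $0\le\Phi\le SX$. At a choice of Skeptic, $\Phi$ is the minimum over her options. At a toss, $\Phi=p\,\Phi_{\rm heads}+q\,\Phi_{\rm tails}$. At the end of the trial, $\Phi$ is the number of gains in the settlement.

Moreover, $\Phi_{\rm heads}\ge\Phi_{\rm tails}$ at every toss. In the audit, changing tails to heads cannot cause rejection. In the race, Skeptic has no further choice in a copy once she has started a test. At the bottom of the copy, the value is $0$ if all $\mathsf b$-coins showed tails. Otherwise it is $1$ if all $\mathsf a$-coins showed heads. Otherwise it is a number in $[0,1]$ that does not depend on these coins. This function cannot decrease when tails is changed to heads.

**Part 1.** Let $\ell\ge1$ bound the lengths of the witnesses that do not fail. Put $\ell'=D(E+1)\ell$, and call a copy *short* if its length is at most $\ell'$. Choose $N\ge 1$ with

$$(1-q^{3\beta\ell'})^N\le\eta.$$

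Until $N$ short copies have been completed, Skeptic sponsors the first $\ell$ letters of each copy. Afterwards she sponsors nothing.

Filing a copy never yields more than $(E+1)\ell$. A completed copy that is not short yields at most $(E+1)\ell-t\ell'\le0$. So the profit of the filing phase never exceeds $B=N(E+1)\ell$.

Suppose that the filing ends. We show that the ideal trial has value at most $\eta$. If there are at least $N$ short copies, the audit accepts with probability at most $\eta$.

Otherwise, every copy of length at most $\ell$ is void, so every non-void copy fails. Skeptic can choose the race and start, in each such copy, a test with $p^f\le\eta q^g$. Given that the race reaches this copy, it accepts there with probability at most $p^f$ and rejects there with probability $q^g$. Summing over the copies, the probability of acceptance is at most $\eta$ times that of rejection.

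In the actual trial, Skeptic makes the choices that minimize $\Phi$. She answers bets by Lemma 2(1), with rewards $\Phi_{\rm heads}$ and $\Phi_{\rm tails}$. Ignore the routine and bookkeeping losses, which only lower the profit. Between bets, the profit of the trial plus $\Phi$ then stays at most

$$\eta SX=X/D\le tX.$$

Inside a bet, the profit falls while chips are pushed and is monotone afterwards, so it has no higher peak there. Since $\Phi\ge0$, the profit of the trial and the settlement together never exceeds $tX$. The stake phase contributed at most $-tX$. Hence the profit of the core never exceeds $B$. This also holds if Prover remains in some phase or bet forever.

**Part 2.** Take a passing witness $u$ of large length $n$, and put

$$M=2S\cdot3^{\beta n},\qquad X=EMn,\qquad V=SEM.$$

Prover stakes $X$. He files copies of $u$ until there are $M$ non-void copies or $V$ void ones.

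The profit is always at least the sum of the following three terms.

- The first is the profit from pushing and popping stake symbols. It is at least $-2DX$ plus the gains of the settlement so far.
- The second is the number of gains from sponsoring minus the overhead. When $V'$ void copies have been completed, at most $(M+V')n$ letters have been filed. By (1), this term is at least $(E+1)V'n-E(M+V')n=V'n-X$.
- The third is the profit of the bets plus $4D$ for each bet begun.

*Suppose that filing ends with $V$ void copies.* Prover pushes no chips, so the third term is never negative. The profit is always at least $-(2D+1)X$. Since $Vn=SX$, it ends at $(S-2D-1)X$ or more.

*Suppose that filing ends with $M$ non-void copies.* We show that the ideal trial has value at least $1-1/S$. The audit rejects with probability at most

$$(M+V)\,q^{3\beta n}\le2S(1+SE)\,(8/9)^{\beta n},$$

which is at most $1/S$ for large $n$.

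In the race, consider a non-void copy that is reached. If Skeptic starts no test, the race accepts. If she starts a test $(f,g)$, a verdict is reached in this copy with probability at least $p^f\ge3^{-\beta n}$, and the verdict reject has probability $q^g\le\eta p^f$. Summing over the copies, rejection inside a copy has probability at most $\eta\le1/(2S)$. The copies run out with probability at most

$$(1-3^{-\beta n})^M\le e^{-2S}\le1/(2S).$$

So $\Phi\ge(S-1)X$ when the trial starts.

Prover bets by Lemma 2(2), with rewards $\Phi_{\rm heads}\ge\Phi_{\rm tails}$. The other choices of Skeptic cannot lower $\Phi$. Between bets, the third term plus $\Phi$ therefore stays at least $(S-1)X$.

Since $\Phi\le SX$, the third term is at least $-X$ between bets. The same bound holds inside a bet, because no point of a bet is lower than its end would be after heads. Thus the profit is always at least $-(2D+2)X$. The settlement pays the final $\Phi$, so the profit ends at $(S-2D-2)X$ or more.

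In both cases the core ends. As $2D+2\le3D$ and $n$ is arbitrarily large, the claim follows. ∎

### A.3 Proof of Theorem 2

Choose an integer $D>1/\delta$ and put $t_i=r_i/(1-r_i)$. Then $t_i\in I$, the number $t^*=\limsup_i t_i$ lies in the interior of $I$, and $\limsup_i r_i=t^*/(1+t^*)$. Build the games of Section 4.4 from the test system of Lemma 1.

**The game $\mathcal G_1$.** For $t\in I$ put $\tau=t/(1+t)$. A prefix with $n$ moves and total cost $c$ has profit $(1+t)(c-\tau n)$.

Let $t>t^*$. Skeptic chooses $Y=B$ and plays the core by Lemma 3(1). The profit of a round never exceeds $2B$. A completed round has profit at most $2B-2DtB\le0$. So the profit is bounded above, and the payoff is at most $\tau$.

Let $t<t^*$. If Skeptic pushes delay symbols forever, the payoff is 1. Otherwise Prover sees $Y$, and uses Lemma 3(2) with $X$ so large that the total profit since the start of the game is non-negative at the end of the round. If this happens in every round, the payoff is at least $\tau$.

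Letting $t$ tend to $t^*$ from both sides gives $\mathrm{val}(\mathcal G_1)=t^*/(1+t^*)$.

**The game $\mathcal G_2$.** Now put $\tau=1/(1+t)$. A prefix with $n$ moves and total cost $c$ has profit $(1+t)(\tau n-c)$.

Let $t>t^*$. Skeptic plays as before. A repaid loan of $J$ symbols contributes $J-DtJ\le0$, so every completed round has profit at most 0. If infinitely many rounds are completed, the payoff is at least $\tau$. If not, there are only finitely many accepting moves, and the payoff is $\infty$.

Let $t<t^*$. If Skeptic pushes delay symbols forever, the play is accepting and has payoff 0. Otherwise Prover sees $Y$, picks a large $X$ from Lemma 3(2), and borrows $3DX$ symbols. Until the core ends, the profit of the round is at least $-d$, where the constant $d$ accounts for all changes of phase in a round. After the core, the profit decreases to a final value of at least

$$3DX+(S-3D)X-3D^3X-2D^2Y-d=D^3X-2D^2Y-d.$$

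This is non-negative for large $X$. So the total profit is bounded below, the play is accepting, and the payoff is at most $\tau$.

Hence $\mathrm{val}(\mathcal G_2)=1/(1+t^*)=1-\limsup_i r_i$. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 4

We first choose nonempty words $u_0,v,w$. If $L$ is a persistence property, take $u_0w^\omega\in L$ and $v=w$.

Otherwise, a deterministic Muller automaton for $L$ has a rejecting loop contained in an accepting loop. Pick a state of the rejecting loop. Let $v$ and $w$ label closed paths at that state that visit exactly the rejecting and the accepting loop, respectively. Let $u_0$ be a nonempty word leading to that state. Then $u_0w_1w_2\cdots$, with each $w_i\in\{v,w\}$, belongs to $L$ if and only if infinitely many $w_i$ equal $w$.

By duplicating rules, we may assume that each configuration of $\mathcal G$ has exactly two moves, numbered 0 and 1. The program $K$ has the rules of $\mathcal G$. Its control state also stores, as its label, the owner, number, cost, and acceptance flag of the last move. The initial label is arbitrary.

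The machine $T_L$ has the states $\mathsf{init}$, $\mathsf{veto}_0$, $\mathsf{veto}_1$, and $\mathsf{done}$.

- From $\mathsf{init}$, it outputs $u_0$ at cost 0 and enters either veto state.
- From $\mathsf{veto}_i$, on a label describing move number $i$ of Min, it outputs $w$ at cost 0 and enters $\mathsf{done}$.
- From $\mathsf{veto}_i$, on any other label, it pays the cost of the move and enters either veto state. It outputs $w$ if the move is accepting, and $v$ otherwise.
- In $\mathsf{done}$, it stays and outputs $w$ at cost 0.

A strategy of Min in $\mathcal G$ gives a repair strategy: veto the move that the strategy would not take. A path that takes a vetoed move of Min is repaired at mean cost 0. Every other path is a play consistent with the strategy. It has the same mean cost as that play, and its output is in $L$ exactly when the play is accepting. So $\tau^*\le\mathrm{val}(\mathcal G)$.

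Conversely, a repair strategy gives a strategy in $\mathcal G$: take the move that is not vetoed. Its plays are paths on which $T_L$ never enters $\mathsf{done}$, with the same correspondence of cost and acceptance. So $\mathrm{val}(\mathcal G)\le\tau^*$. ∎

### B.2 Proof of Theorem 3

**A boundedness game.** Fix a rational $\tau$, and form the product of $K$, $T$, and the co-Büchi automaton, which we may assume complete. Min picks a transition of $T$, with weight equal to its cost minus $\tau$, and the automaton reads its output. This move is *bad* if the automaton passes a rejecting state. Max then picks a rule of $K$, with weight 0. If Min has no transition, the play enters a sink whose moves are bad.

Since $T$ is plain, a play gives an infinite run with output in $L$ exactly when it has finitely many bad moves. For a pushdown mean-payoff game, we simply subtract $\tau$ from every cost and declare no move bad.

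Let Min win a play if it has finitely many bad moves and its partial sums of weights are bounded above. This condition does not depend on any finite prefix. If $\tau^*<\tau$, Min has a winning strategy. If she has one, then $\tau^*\le\tau$. Thus $\tau^*<\tau$ holds if and only if she wins for some rational $\tau'<\tau$. It suffices to show that winning is a $\Sigma^0_2$ condition.

**Summaries.** Let $Z$ be the control states of the game. For $O\subseteq Z$, extend the game by stopping when the stack is empty, with a win for Min exactly when the control state is in $O$. Let $\mathrm{Win}(s,O)$ be the set of states $z$ such that Min wins from $(z,s)$. We must express $z_0\in\mathrm{Win}(\bot,\emptyset)$.

A *summary* is a map $U:\Theta\times2^Z\to2^Z$ that is monotone in its second argument. Summaries are ordered by pointwise inclusion. They extend to stack words by

$$U(\epsilon,O)=O,\qquad U(\theta s,O)=U(\theta,U(s,O)).$$

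Call $U$ *sound* if $U(\theta,O)\subseteq\mathrm{Win}(\theta,O)$ for all $\theta$ and $O$. In that case $U(s,O)\subseteq\mathrm{Win}(s,O)$ for all words $s$, because Min can switch strategies each time the next symbol of $s$ is exposed.

Given $U$ and $O$, a *target* is a configuration $(z,s)$ with $z\in U(s,O)$. For $B\in\mathbb N$, consider the following safety game. Min wins as soon as a target is reached. At any other configuration she loses if the stack is empty, if the sum of weights exceeds $B$, or if more than $B$ bad moves have occurred. She wins all infinite plays. Say that she *survives* from a configuration if she wins this game for some $B$. Define

$$F(U)(\theta,O)=\{z:\text{Min survives from }(z,\theta)\text{ for }U\text{ and }O\}.$$

More targets can only help Min. So $F(U)$ is a summary, $F$ is monotone, and $U\subseteq F(U)$. If $U$ is sound, so is $F(U)$: Min follows her surviving strategy, and switches to a winning one if a target is reached. As there are finitely many summaries, iterating $F$ from the empty summary reaches a sound fixed point $U^*$.

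**Survival implies being a target.** We claim that if Min survives from $(z,s)$ for $U^*$ and $O$, then $z\in U^*(s,O)$. We use induction on $|s|$. The case $s=\epsilon$ is immediate.

Let $s=\theta s'$ and $O'=U^*(s',O)$. A configuration $(z',s''s')$ is a target for $O$ if and only if $(z',s'')$ is a target for $O'$. Let Min use her strategy from $(z,\theta s')$ in the safety game from $(z,\theta)$ for $O'$, with the same bound.

She could lose only by emptying the stack in a state $z'\notin O'$. But then the rest of her original strategy would survive from $(z',s')$, with an adjusted bound. The induction hypothesis would give $z'\in O'$, a contradiction. Hence

$$z\in F(U^*)(\theta,O')=U^*(\theta,O')=U^*(s,O).$$

**Completeness.** Take $U^*$ and $O=\emptyset$, and start from a configuration that is not a target. By the claim and the determinacy of safety games, Max wins the safety game with $B=1$. So he can force, in finitely many moves, a configuration that is not a target and at which the stack is empty, the sum has grown by more than 1, or a bad move has occurred.

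He repeats this from each configuration so reached. Unless the stack becomes empty, which loses for Min, there are infinitely many bad moves or the sums are unbounded. Therefore $\mathrm{Win}(\bot,\emptyset)=U^*(\bot,\emptyset)$.

**Counting quantifiers.** The game is finitely branching. So $z\in F(U)(\theta,O)$ holds if and only if there is a $B$ such that, for every $n$, Min can avoid losing for $n$ moves. This is a $\Sigma^0_2$ condition.

By monotonicity, $z_0\in U^*(\bot,\emptyset)$ holds if and only if there is a finite list of summaries $U_0,\ldots,U_k$ such that $U_0$ is empty, $U_{i+1}\subseteq F(U_i)$ for all $i<k$, and $z_0\in U_k(\bot,\emptyset)$. This is again $\Sigma^0_2$, uniformly in the game.

**From the cut to a sequence.** This last step is standard [19]. Let $x=\tau^*$ be finite, and let $W$ bound the costs. List the rationals of $[0,W+1]$ as $\tau_0,\tau_1,\ldots$. The condition $\tau_j\le x$ is $\Pi^0_2$. Hence there are uniformly enumerable sets $C_j$ such that $C_j$ is infinite exactly when $\tau_j\le x$.

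Enumerate, without repetition, the pairs $(k,n)$ with $k\le n$ such that $|C_j|\ge n$ for every $j\le n$ with $\tau_j\le\tau_k$. For each such pair, print $\tau_k$.

Every $\tau_k\le x$ is printed infinitely often. If $\tau_j>x$, a number at least $\tau_j$ is printed only for pairs with $n<j$ or $n\le|C_j|$, and there are finitely many of these. The printed sequence therefore has limit superior $x$. ∎
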